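# Detecting Representation Changes without Learning the Representation in Sequential Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much exploration a linear bandit agent needs before it can recognize that a task has left an unknown $r$-dimensional representation of $\mathbb R^d$. The method of Qin et al. estimates the representation first, at a cost quadratic in $d$. We show that the optimal cost is linear in $d$. For subtle changes, our lower and upper bounds match up to universal constants in the dimension, rank, task diversity, separation and error probability. The answer depends on how often the tasks sweep through the representation. One sweep forces a trade-off between exploration and testing, and costs a polynomial factor in $r$. Two sweeps are as good as unrestricted access to the tasks. If the environment can observe the agent's exploration, detection is as expensive as learning.

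## 1 Introduction

People often notice that their surroundings have changed long before they can describe them. We ask to what extent an agent that plays a series of bandit tasks can do the same.

Qin, Menara, Oymak, Ching and Pasqualetti [1] introduced a model in which the tasks of an environment share an $r$-dimensional subspace of $\mathbb R^d$, called its representation. Environments switch without notice. Their algorithm CD-RepL estimates the representation at the start of each environment, and then tests every task by probing the orthogonal complement of the estimate.

Let $\kappa$ be the separation between representations, $\nu$ the task diversity, and $e^{-\Lambda}$ the error probability. CD-RepL spends order $d\Lambda/\kappa^2$ actions on each test. With its prescribed parameters, the initial exploration takes at least order $d^2r^2/(\nu^2\kappa^2)$ actions. These two costs form term (b) of the regret bound in [1, Theorem 3]. We call the initial exploration *calibration*, and we find how far both costs can be reduced.

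**Related Work.** Later papers sharpen the estimation of the representation [2] or dispense with task diversity [3, 4]. The estimation rate in [2] would give a calibration cost of $d^2r/\kappa^2$ for constant $\nu$. The change detector of [5] compares estimates of $d\times d$ second-moment matrices. All these methods estimate the representation.

When the old representation is known, our problem reduces to that of Arias-Castro [6], who showed that order $d/\kappa^2$ measurements are needed to detect a vector at constant confidence. Membership in a known subspace is also studied in [7], and rank testing from noiseless queries in [8].

Our single-sweep trade-off has the shape that Gerber and Polyanskiy [9] found for likelihood-free hypothesis testing. Its factor $\sqrt r$ parallels the rate for estimating unexplained variance in regression [10]. Those works use passive samples. Here all actions are adaptive, and the trade-off is caused by the order in which tasks arrive.

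**Contribution.** With the test budget of [1], the number of calibration actions is as follows.

| Setting | Calibration actions |
|---|---|
| CD-RepL [1] | $\Omega\big(d^2r^2/(\nu^2\kappa^2)\big)$ |
| Best method that estimates the representation (Theorem 3) | $\Theta\big(d^2r/(\nu\kappa^2)\big)$ |
| Best detector, one sweep (Corollary 1) | $\Theta\big(dr(r+\Lambda)/(\nu\kappa^2)\big)$ |
| Best detector, two or more sweeps, $\kappa\le\Lambda/r$ (Theorem 1) | $\Theta\big(dr\Lambda/(\nu\kappa^2)\big)$ |

The main lower bound is Theorem 2, which gives the whole trade-off between calibration and testing after one sweep. It shows that sequential access to tasks is polynomially more expensive than concurrent access to the same tasks.

Our detectors use three classical devices: random projection, iterative refinement [11], and products of independent estimates.

**Organization.** Section 2 states the problem. Sections 3 and 4 treat repeated sweeps and a single sweep. Section 5 treats environments that observe the calibration, and Section 6 concludes. The lemmas are proved in the Appendix.

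**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(A)$ for the $i$th largest singular value, and $A^+$ for the pseudoinverse. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are fixed. A sign matrix has independent uniform $\pm1$ entries.

## 2 Problem Setup

Taking an action $x$ with $\|x\|\le1$ on a task $\theta\in\mathbb R^d$ returns
$$y=x^\top\theta+\eta,$$
where the noises $\eta$ are independent and standard Gaussian. The agent first meets $b\ell$ *calibration tasks* in sequence and cannot return to an earlier one. They form $b$ consecutive *sweeps* of $\ell$ tasks. The agent then meets a *test task* $\theta$.

**Assumption 1 (Tasks).** All tasks have norm in $[1,2]$. There is a matrix $B\in\mathbb R^{d\times r}$ with orthonormal columns such that:

- (a) The calibration tasks lie in $\mathrm{Span}(B)$, and the matrix $W\in\mathbb R^{d\times\ell}$ of each sweep satisfies $\sigma_r(WW^\top/\ell)\ge\nu/r$.
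- (b) The test task either lies in $\mathrm{Span}(B)$ (*no change*) or has distance at least $\kappa$ from it (*change*).

Part (a) is the diversity condition of [1]. Part (b) agrees with its separation condition up to a factor of two. Indeed, a smallest principal angle with sine $\kappa$ puts every new task at distance at least $\kappa$. Conversely, such a task and $r-1$ directions orthogonal to it and to $B$ span a representation whose smallest angle has sine at least $\kappa/2$.

A *detector* knows the numerical parameters but not the tasks. It takes at most $n_{\rm cal}$ actions in total on the calibration tasks and at most $n_{\rm det}$ on the test task. It may choose and allocate these actions adaptively and at random. It is *$\delta$-reliable* if it decides between change and no change with error probability at most $\delta$ on every fixed instance satisfying Assumption 1. Put $\Lambda=\log(1/\delta)$.

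**Assumption 2 (Parameters).** We have $r\ge2$, $r\le\ell\le2r$, $\delta\le1/100$, $\nu,\kappa\le c_0$, and $d\ge C_0(r+\Lambda)$, where $c_0$ is sufficiently small and $C_0$ sufficiently large.

Both assumptions hold throughout. The choice $\ell=\Theta(r)$ is that of [1, Corollary 2]. We use the normalized budgets
$$\bar n_{\rm cal}=\frac{\nu\kappa^2}{dr}\,n_{\rm cal},\qquad \bar n_{\rm det}=\frac{\kappa^2}{d}\,n_{\rm det},\qquad \bar n=\min\{\bar n_{\rm cal},\bar n_{\rm det}\}.$$

**Standard Tools.** Besides concentration on the sphere and for Lipschitz functions of Gaussians, we use the following facts [12].

- **(F1)** The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** Let $j=\lceil C_1(r+\Lambda)\rceil$ with $C_1$ large. Let $\Pi$ be $\sqrt{d/j}$ times a uniformly random $j\times d$ matrix with orthonormal rows. With probability at least $1-\delta/4$, we have $\frac12\|x\|\le\|\Pi x\|\le\frac32\|x\|$ on a given subspace of dimension at most $r+1$.
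- **(F3)** Let $(y_i,y_i')$, $i\le k$, be i.i.d. pairs of $s$-sub-Gaussian variables, with $k\ge\Lambda$. With probability at least $1-\delta/4$, the average of the $y_iy_i'$ is within $Cs^2\sqrt{\Lambda/k}$ of its mean.

Finally, if an event has probability at least $1/2$ under $\mathbb P$ and at most $2\delta$ under $\mathbb Q$, data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge\Lambda/4.\tag{1}$$

## 3 Detection with Repeated Sweeps

### 3.1 Refinement algorithm

Our detectors draw $\Pi$ as in (F2) and look at tasks only through $\Pi$. Let $U=\mathrm{Span}(\Pi B)$, let $P$ be the projector onto $U$, and put $P^\perp=I-P$. For the test task, put $z=\Pi\theta$. On the event in (F2) for the span of $B$ and $\theta$,
$$\sigma_r(\Pi W)\ge\tfrac12\sqrt\nu,\qquad\|z\|\le3,\qquad
\|P^\perp z\|\ \begin{cases}=0&\text{without a change,}\\ \ge\kappa/2&\text{after a change.}\end{cases}\tag{2}$$

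To *read* a matrix $F$ with $j$ columns *at level* $\sigma$ on a task $\theta'$ means to obtain $F\Pi\theta'+\sigma\zeta$, with $\zeta$ standard Gaussian. For a row $f$, take actions parallel to $\Pi^\top f$ whose squared norms sum to $\|\Pi^\top f\|^2/\sigma^2$, and use least squares. The number of actions is
$$(d/j)\,\|F\|_F^2/\sigma^2,\tag{3}$$
plus at most one per row for rounding. The rounding is dominated by every budget stated below.

A *coarse reading with accuracy* $\rho$ reads $I_j$ at level $\rho\sqrt\nu/(40\sqrt{bj})$ on each task of a sweep. This gives a noisy copy of $X=\Pi W$. We write $\hat X$ for the best rank-$r$ approximation of that copy.

The first algorithm looks for about $\Lambda$ linear forms that nearly vanish on $U$. In each sweep it measures their values precisely and corrects them with a coarse inverse.

> **Algorithm 1 (RefCD).** Set $\rho=\kappa^{1/b}/30$ and $k=\lceil C_2\Lambda\rceil$, with $C_2$ large. Let $F_0=\Gamma$ be a $k\times j$ sign matrix.
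>
> 1. In sweep $t=1,\dots,b$:
>    - Take a coarse reading $\hat X_t$ with accuracy $\rho$.
>    - On the same tasks, read $F_{t-1}$ at level $s_t=\kappa\sqrt{\nu2^{b-t}}/100$, obtaining $Z_t\in\mathbb R^{k\times\ell}$.
>    - Set $F_t=F_{t-1}-Z_t\hat X_t^+$.
> 2. Read $F_b$ at level $\kappa/100$ on the test task, obtaining $y\in\mathbb R^k$.
> 3. Report a change if $\|y\|^2/k>\kappa^2/10$.
>
> If a budget in Theorem 1(ii) is about to be exceeded, stop and answer arbitrarily.

**Theorem 1 (Repeated sweeps).**

(i) For every $b$, each $\delta$-reliable detector has $\bar n_{\rm cal}\ge c\Lambda$ and $\bar n_{\rm det}\ge c\Lambda$. This holds even if it may revisit the calibration tasks in any order during calibration.

(ii) For $1\le b\le2\log_2(1/\kappa)$, RefCD is $\delta$-reliable with
$$\bar n_{\rm det}\le C\Lambda,\qquad\bar n_{\rm cal}\le C\big(\Lambda+b^2(r+\Lambda)\kappa^{2-2/b}\big).$$

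In particular, two sweeps attain both lower bounds when $\kappa\le\Lambda/r$. With $\lfloor\log_2(1/\kappa)\rfloor$ sweeps, it suffices that $\kappa^2\log^2(1/\kappa)\le\Lambda/r$.

**Remark 1 (Comparison with CD-RepL).** Consider $S$ tasks from $m$ environments, each with more than $2\ell$ tasks, and let $\kappa\le\Lambda/r$. Suppose tasks are long enough to hold the probes. Calibrate RefCD at the start and after each alarm, and test every other task. A union bound shows that all changes are located exactly with probability at least $1-S\delta$. The total number of probes is $O\big(d\Lambda(S+mr/\nu)/\kappa^2\big)$. Thus the term $md^2r^2/(\nu^2\kappa^2)$ in the detection overhead of [1] is unnecessary.

### 3.2 Analysis of Theorem 1

The first lemma describes a coarse reading. The second supplies the instances for all our lower bounds.

**Lemma 1 (Coarse reading).** Assume (2) and let $\rho\le1$. A coarse reading takes at most $Cb\,drj/(\nu\rho^2)$ actions. Put $R=I-\hat X\hat X^+$ and $T=I-X\hat X^+$. With probability at least $1-\delta/(8b)$,
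$$\|R-P^\perp\|\le\rho,\qquad\|T-P^\perp\|\le\rho,\qquad\|\hat X^+\|\le3/\sqrt\nu.$$

**Lemma 2 (Hard instances).** Let $1\le q\le r/2$ and $\omega=\sqrt{600\nu}$. Identify the orthogonal complement of $e_1,\dots,e_{r-q}$ with $\mathbb R^D$, where $D=d-r+q$. Let $M\in\mathbb R^{D\times q}$ have singular values in $[1/10,1]$, and let $\xi\in\mathbb R^D$ have norm at most one. Let each sweep consist, in this order, of

- $\ell-r$ copies of $e_1$;
- the tasks $e_1,\dots,e_{r-q}$;
- the tasks $e_i+\omega M_i$, $i=1,\dots,q$, where $M_i$ is the $i$th column of $M$.

Let the test task be $e_1+\xi$. Then the norm bounds and Assumption 1(a) hold, and the test task has distance $\mathrm{dist}(\xi,\mathrm{Span}(M))$ from the representation.

**Proof of Theorem 1:** (i) Apply Lemma 2 with $q=\lfloor r/2\rfloor$ and $M_i=f_i/2$, where $f_1,\dots,f_D$ is an orthonormal basis. We use the chain rule: the divergence between two instances is half the expected sum of squared differences of their mean rewards.

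First compare $\xi=0$ with $\xi=\kappa f_l$ for $l>q$. These $d-r$ divergences sum to at most $\kappa^2n_{\rm det}/2$. Each is at least $\Lambda/4$ by (1), so $\bar n_{\rm det}\ge c\Lambda$.

Next take $\xi=f_i/2$, which is not a change. Keep this test task and replace $M_i$ by $f_i/2+2\kappa f_l$, with $l>q$. The distance becomes $\kappa/\sqrt{1/4+4\kappa^2}\ge\kappa$. The divergence is
$$2\omega^2\kappa^2\,\mathbb E\sum\langle x_t,f_l\rangle^2,$$
where the sum runs over actions on the tasks containing $M_i$. The expectation is under the original calibration, whose law does not depend on $(i,l)$. Summing over $(i,l)$ gives $q(d-r)\Lambda/4\le2\omega^2\kappa^2n_{\rm cal}$. Hence $\bar n_{\rm cal}\ge c\Lambda$. The order of the tasks was not used.

(ii) Condition on $\Pi$ and all coarse readings. With probability at least $1-\delta/2$, both (2) and the conclusions of Lemma 1 hold for every sweep. We analyze the algorithm without its stopping rule and then bound the probability that the rule applies.

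Since $X_t$ has range $U$, we have $P^\perp T_t=P^\perp$. Also $\|PT_t\|\le\rho$. Hence $T_t$ maps $U$ into itself with norm at most $\rho$. Moreover, every product satisfies
$$\|T_i\cdots T_t\|\le1+\rho\|T_{i+1}\cdots T_t\|\le2$$
by induction. Write $Z_t=F_{t-1}X_t+s_tE_t$, where the $E_t$ are independent standard Gaussian matrices. Then
$$F_t=\Gamma T_1\cdots T_t-\sum_{i\le t}s_iE_i\hat X_i^+T_{i+1}\cdots T_t.\tag{4}$$

*Correctness.* By (4), the coordinates of $y$ are i.i.d. copies of $\langle\gamma,v\rangle+s\zeta$. Here $\gamma$ is a sign vector, $\zeta$ is an independent standard Gaussian, and
$$v=T_1\cdots T_bz,\qquad s^2=\frac{\kappa^2}{10^4}+\sum_ts_t^2\|\hat X_t^+T_{t+1}\cdots T_bz\|^2.$$
By (F3), with probability at least $1-\delta/4$, the statistic $\|y\|^2/k$ lies between $\frac12$ and $\frac32$ times $\|v\|^2+s^2$.

Without a change, $\|v\|\le3\rho^b\le\kappa/10$ and
$$s^2\le10^{-4}\kappa^2\Big(1+81\sum_{i\ge0}(2\rho^2)^i\Big)\le\kappa^2/100.$$
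The statistic is then at most $0.03\kappa^2$. After a change, $\|v\|\ge\|P^\perp v\|=\|P^\perp z\|\ge\kappa/2$, so the statistic is at least $\kappa^2/8$.

*Cost.* Since $2^b\le\kappa^{-2}$, equation (4) gives, for all $t$,
$$\|F_t\|_F\le2\sqrt{kj}+0.06\sum_{i\le b}2^{-i/2}\|E_i\|_F.$$
The sum is a $1$-Lipschitz function of Gaussians with mean at most $3\sqrt{k\ell}$. So, with probability at least $1-\delta/4$, we have $\|F_t\|_F\le3\sqrt{kj}$ for all $t$.

By (3), the readings $Z_t$ then cost at most $9\ell dk\sum_ts_t^{-2}\le Cdr\Lambda/(\nu\kappa^2)$, and the test costs at most $Cd\Lambda/\kappa^2$. The coarse readings cost at most $Cb^2dr(r+\Lambda)\kappa^{-2/b}/\nu$. The failure probabilities sum to at most $\delta$. ∎

## 4 Detection with a Single Sweep

### 4.1 Cross-product algorithm

With one sweep, a linear form cannot be measured again after it has been corrected. The agent can still use estimates whose error exceeds $\kappa$, because two independent errors are nearly orthogonal.

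> **Algorithm 2 (CrossCD).** The input is $\lambda\in[1,\sqrt{1+r/\Lambda}]$. Set $\rho^2=c_1\lambda\kappa^2$ and $k=\lceil C_3\lambda^2\Lambda\rceil$, with $c_1$ small and $C_3$ large.
>
> 1. Take two independent coarse readings with accuracy $\rho$ during the sweep. Form the projectors $R,R'$ of Lemma 1.
> 2. Draw a $k\times j$ sign matrix $\Gamma$. Read $\Gamma R$ and $\Gamma R'$ at level $\rho$ on the test task, obtaining $y,y'$.
> 3. Report a change if $y^\top y'/k>\kappa^2/10$.

**Theorem 2 (Single sweep).** Let $b=1$.

(i) Every $\delta$-reliable detector satisfies $(\bar n_{\rm cal}+r\kappa^2)\,\bar n\ge c\,r\Lambda$.

(ii) Let $\kappa^2\le\Lambda/r$. Up to universal constant factors, a $\delta$-reliable detector exists if and only if
$$\bar n_{\rm det}\gtrsim\Lambda,\qquad\bar n_{\rm cal}\gtrsim\Lambda+\sqrt{r\Lambda},\qquad\bar n_{\rm cal}\,\bar n_{\rm det}\gtrsim r\Lambda.\tag{5}$$
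CrossCD attains this region.

**Corollary 1 (The test budget of CD-RepL).** Let $n_{\rm det}=Kd\Lambda/\kappa^2$ for a sufficiently large constant $K$, and let $\kappa$ be below a constant depending on $K$. With one sweep, the least possible $n_{\rm cal}$ is $\Theta\big(dr(r+\Lambda)/(\nu\kappa^2)\big)$.

Indeed, Theorem 2(i) gives $\bar n_{\rm cal}\ge r(c/K-\kappa^2)$. Theorem 1 with $b=1$ gives $\bar n_{\rm cal}\ge c\Lambda$ and the upper bound.

**Remark 2 (Sequential and concurrent tasks).** An agent with concurrent access to $\ell$ tasks can sweep through them twice. Suppose $r\ge\Lambda$ and $\kappa\le\Lambda/r$. In the setting of Corollary 1, meeting the same tasks in sequence multiplies the calibration cost by order $r/\Lambda$. Even with unlimited testing, it multiplies the cost by order $\sqrt{r/\Lambda}$.

### 4.2 Analysis of Theorem 2

In our hard instance, one early task equals the test vector plus a hidden combination of later tasks. The agent must probe the early task before it knows which directions cancel the later ones. Lemma 3 shows that uncertainty in every direction hides a small perturbation, even from adaptive probes. Lemma 4 shows that the hidden combination leaves such uncertainty.

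**Lemma 3 (Adaptive detection of added variance).** A vector $u$ is measured through finitely many observations $x_t^\top u+\eta_t$, chosen adaptively with $\sum_t\|x_t\|^2\le n$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of the record when $u\sim\mathcal N(\mu,\Sigma)$ and $u\sim\mathcal N(\mu,\Sigma+\epsilon^2I)$, where $\Sigma\succ0$. Then
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\tfrac12\epsilon^4n\|\Sigma^{-1}\|.$$

**Lemma 4 (Masking by unknown directions).** Let $p$ exceed a universal constant, and let $D\ge p$. Fix a $D\times D$ matrix $H\succeq0$ with trace at most $n$. Let $G$ be a $D\times(p-1)$ standard Gaussian matrix, and put
$$\Psi=\max_{\|x\|=1}\ \min_\beta\big\{(x+G\beta)^\top H(x+G\beta)+p\|\beta\|^2\big\}.$$
Then $\mathbb E\Psi^2\le C(1+n/p)^2$.

**Proof of Theorem 2(i):** If $r\le C_4\Lambda$, the claim follows from Theorem 1(i). Assume $r>C_4\Lambda$ with $C_4$ large. Put $p=\lfloor r/4\rfloor$ and $\epsilon=5\kappa$.

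*Step 1: three priors.* We use Lemma 2 with $q=2p$. Draw independently

- standard Gaussian $u,w\in\mathbb R^D$ and $A\in\mathbb R^{D\times p}$;
- $\alpha\sim\mathcal N(0,I_p/p)$;
- a uniform index $\iota\in\{1,\dots,p\}$.

For $i\ne\iota$, let $a_i=\sqrt{1+\|\alpha_i\|^2}\,g_i$, where the $(\alpha_i,g_i)$ are independent copies of $(\alpha,u)$. Each of these $a_i$ has the law of $u+A\alpha$. Set
$$M=\frac{[a_1,\dots,a_p,A]}{3\sqrt D},\qquad\xi=\frac{u'}{3\sqrt D},$$
with the following choices.

| Law | $a_\iota$ | $u'$ |
|---|---|---|
| $\mathbb P_0$ | $u+A\alpha$ | $u$ |
| $\mathbb P_1$ | $u+A\alpha$ | $u+\epsilon w$ |
| $\mathbb P_2$ | $u+A\alpha+\epsilon w$ | $u$ |

By (F1) and a chi-square bound, two things hold with probability at least $1-2e^{-cD}-pe^{-p/8}\ge1-\delta$. The Gaussian matrix $[(g_i)_{i\ne\iota},u,A,w]$ has singular values in $[0.9\sqrt D,1.1\sqrt D]$. Also, $\|\alpha\|^2$ and all $\|\alpha_i\|^2$ are at most $2$.

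On this event, $3\sqrt D\,M$ is that Gaussian matrix times a coefficient matrix with singular values in $[0.4,2.7]$. To see this, note that the block $\begin{pmatrix}1&0\\\alpha&I\end{pmatrix}$ and its inverse have norm at most $1+\sqrt2$. So Lemma 2 applies. The distance from $\xi$ to $\mathrm{Span}(M)$ is zero under $\mathbb P_0$. Under $\mathbb P_1$ and $\mathbb P_2$ it is at least $0.3\epsilon/\sqrt{1+\epsilon^2}\ge\kappa$.

*Step 2: reduction to two stages.* Under $\mathbb P_0$, the vectors $a_1,\dots,a_p$ are i.i.d. and independent of $\iota$. Their tasks precede the tasks built from the columns of $A$ and the test task. The numbers of actions spent on them are therefore independent of $\iota$. With probability at least $3/4$, the task containing $a_\iota$ receives at most $4n_{\rm cal}/p$ actions.

Let $\mathcal E$ be the event that this bound holds and the detector reports no change. Then
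$$\mathbb P_0(\mathcal E)\ge\tfrac34-2\delta\ge\tfrac12,\qquad\mathbb P_1(\mathcal E)\le2\delta,\qquad\mathbb P_2(\mathcal E)\le2\delta.$$
The indicator of $\mathcal E$ can be simulated in the following experiment.

1. Measure $a_\iota$ adaptively, without seeing $A$, using vectors whose squared norms sum to at most $n_1=4\omega^2n_{\rm cal}/(9Dp)$.
2. Receive $A$. Then measure $u'$ adaptively, using vectors whose squared norms sum to at most $n_2=n_{\rm det}/(9D)$.

The first stage is cut off if the detector tries to exceed its bound. The index $\iota$ and the other $a_i$ serve as independent internal randomness. From now on, $\mathbb P_i$ denotes the law of this experiment. By (1),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\Lambda/4,\qquad i=1,2.\tag{6}$$

*Step 3: the posterior.* Let $x_t$ be the first-stage vectors and put $H=\sum_tx_tx_t^\top$. Let $\mathcal F$ consist of $A$ and the first-stage record. Adaptive choices contribute only factors to the likelihood that do not depend on $a_\iota$. Integrating out $\alpha$ therefore shows that, under $\mathbb P_0$, the likelihood of $u$ is proportional to $\exp(h^\top u-\frac12u^\top Ju)$. Here $h$ is $\mathcal F$-measurable and
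$$x^\top Jx=\min_\beta\big\{(x+A\beta)^\top H(x+A\beta)+p\|\beta\|^2\big\}.$$
Thus, given $\mathcal F$, we have $u\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=(I+J)^{-1}$ and $\mu=\Sigma h$. We claim that under $\mathbb P_0$,
$$\mathrm{tr}\,J\le n_1,\qquad\mathbb E\|J\|^2\le C(1+n_1/p)^2,\qquad\mathbb E\|\mu\|^4\le3n_1^2.\tag{7}$$

The first bound follows from $J\preceq H$.

For the second, let $V$ be an orthonormal basis of $\alpha^\perp$. The first stage depends on $A$ only through $A\alpha$. Hence $G=AV$ is standard Gaussian and independent of $H$. Restricting $\beta$ to $\alpha^\perp$ gives $\|J\|\le\Psi$, and Lemma 4 applies. This independence would fail in a second sweep.

For the third, the gradient in $u$ of the log-posterior of $(u,\alpha)$ is $-u+\sum_tx_t\eta_t$, and it has posterior mean zero. So $\mu=\mathbb E[\sum_tx_t\eta_t\mid\mathcal F]$. Let $Y_t$ be the partial sums of this series, and put $\tau_t=n_1-\sum_{i\le t}\|x_i\|^2$. Expanding one step shows that $\|Y_t\|^4+6\tau_t\|Y_t\|^2+3\tau_t^2$ is a supermartingale starting at $3n_1^2$. Jensen's inequality completes (7).

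*Step 4: the divergence to $\mathbb P_1$.* The law of $\mathcal F$ is the same under $\mathbb P_0$ and $\mathbb P_1$. Given $\mathcal F$, the vector $u'$ has law $\mathcal N(\mu,\Sigma)$ or $\mathcal N(\mu,\Sigma+\epsilon^2I)$. Lemma 3 and (7) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac12\epsilon^4n_2(1+\mathbb E\|J\|)\le C\epsilon^4n_2(1+n_1/p).\tag{8}$$

*Step 5: the divergence to $\mathbb P_2$.* Here we reveal $u'=u$ exactly in the second stage, which can only increase the divergence. Given $A$, the vector $a_\iota$ has covariance $I+AA^\top/p$ under $\mathbb P_0$, and this covariance plus $\epsilon^2I$ under $\mathbb P_2$. By Lemma 3, the divergence between the laws of $\mathcal F$ is at most $\epsilon^4n_1/2$.

Under $\mathbb P_2$, integrating out $w$ multiplies both $J$ and $h$ by $(I+\epsilon^2J)^{-1}$. In an eigendirection of $J$ with eigenvalue $t$, the posterior mean $\mu'$ and variance $\Sigma'$ of $u$ therefore satisfy
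$$\frac{\Sigma'}{\Sigma}=1+\frac{\epsilon^2t^2}{1+t+\epsilon^2t},\qquad\mu-\mu'=\frac{\epsilon^2t}{1+t+\epsilon^2t}\,\mu.$$
Use $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$, and $1/\Sigma'\le1+t$. The Gaussian divergence in this direction is at most $\frac12\epsilon^4(t^2+t\mu^2)$. Summing over directions and applying Cauchy–Schwarz with (7),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_2)\le\tfrac12\epsilon^4\Big(n_1+\mathbb E\big[\|J\|(\mathrm{tr}\,J+\|\mu\|^2)\big]\Big)\le C\epsilon^4n_1(1+n_1/p).\tag{9}$$

Finally, $n_1\le C\bar n_{\rm cal}/\kappa^2$ and $n_2\le C\bar n_{\rm det}/\kappa^2$. So (6), (8) and (9) give $\Lambda\le C(\kappa^2+\bar n_{\rm cal}/r)\,\bar n$. ∎

**Proof of Theorem 2(ii):** Up to constants, (5) says that $\bar n\gtrsim\Lambda$ and $\bar n_{\rm cal}\bar n\gtrsim r\Lambda$. Necessity follows from Theorem 1(i) and part (i), because $r\kappa^2\le\Lambda\le C\bar n_{\rm cal}$.

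For sufficiency we analyze CrossCD. Condition on a matrix $\Pi$ satisfying (2). Put $z_1=P^\perp z$ and $\Delta=\|z_1\|$. Since $\lambda\kappa\le\sqrt2$, we have $\rho^4\le2c_1^2\kappa^2$.

On the event of Lemma 1, $\|RP\|\le\rho$ and $\|(I-R)P^\perp\|\le\rho$. Since $R$ is an orthogonal projector, both $PRP$ and $P^\perp(I-R)P^\perp$ have norm at most $\rho^2$. With $e=P^\perp RPz$, we obtain
$$\|PRz\|\le3\rho^2+\rho\Delta,\qquad\|e\|\le3\rho,\qquad\|P^\perp Rz-z_1-e\|\le\rho^2\Delta.$$
The same holds for $R'$ and $e'=P^\perp R'Pz$.

The law of a coarse reading is invariant under orthogonal maps that fix $U$ pointwise. Thus $e$ and $e'$ are independent and spherically symmetric in $U^\perp$, whose dimension is at least $r+\Lambda\ge\lambda^2\Lambda$. With probability at least $1-\delta/4$, the three cosines between $z_1,e,e'$ are at most $3/\lambda$ in absolute value. On these events,
$$\big|\langle Rz,R'z\rangle-\Delta^2\big|\le C\Big(\frac{\rho\Delta+\rho^2}{\lambda}+\rho^2\Delta^2+\rho^4\Big)\le C\sqrt{c_1}\,(\Delta^2+\kappa^2).$$

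Given $R$ and $R'$, the pairs $(y_i,y_i')$ are i.i.d. and $C(\Delta+\rho)$-sub-Gaussian, with $\mathbb E\,y_iy_i'=\langle Rz,R'z\rangle$. By (F3), the sampling error is at most
$$\frac{C(\Delta^2+\rho^2)}{\lambda\sqrt{C_3}}\le\frac{C(\Delta^2+\kappa^2)}{\sqrt{C_3}}.$$
For suitable $c_1,C_3$, we conclude that $|y^\top y'/k-\Delta^2|\le(\Delta^2+\kappa^2)/20$ with total probability at least $1-\delta$. The threshold $\kappa^2/10$ then separates $\Delta=0$ from $\Delta\ge\kappa/2$.

By Lemma 1 and (3), CrossCD needs normalized budgets of at most $C_5(r+\Lambda)/\lambda$ for calibration and $C_5\lambda\Lambda$ for testing. Suppose (5) holds with large enough constants. Then $\bar n_{\rm cal}^2\ge\bar n_{\rm cal}\bar n\ge C_5^2(r+\Lambda)\Lambda$, and the choice
$$\lambda=\min\Big\{\frac{\bar n}{C_5\Lambda},\sqrt{1+r/\Lambda}\Big\}\ge1$$
meets both budgets. ∎

## 5 Environments That Observe the Calibration

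The savings above require the new task to be chosen independently of the agent's probes. Linear sketches are known to be vulnerable to inputs chosen from their outputs [13]. Here we can determine the loss exactly.

Call a detector *robustly $\delta$-reliable* if its guarantee also holds when the test task is chosen by any randomized rule that knows the calibration tasks, actions and rewards.

**Theorem 3 (Robust detection is as costly as learning).** For every $b$ and $n_{\rm det}$, a robustly $\delta$-reliable detector has $\bar n_{\rm cal}\ge cd$. Conversely, one sweep with $\bar n_{\rm cal}\le Cd$ and $\bar n_{\rm det}\le C\Lambda$ suffices.

**Proof of Theorem 3:** For the upper bound, Lemma 1 holds with $\Pi=I$ and $j=d$. It gives a projector $R$ within $\kappa/20$ of $I-BB^\top$, using $Cd^2r/(\nu\kappa^2)$ actions. Then $\|R\theta\|\le\kappa/10$ for every old task and $\|R\theta\|\ge0.9\kappa$ for every new one. After the test task is chosen, draw a fresh sign matrix $\Gamma$ with $\lceil C_2\Lambda\rceil$ rows. Run steps 2 and 3 of RefCD with $\Gamma R$ in place of $F_b$. Correctness follows from (F3).

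For the lower bound, put $q=\lfloor r/2\rfloor$, $D'=d-r$ and $s^2=8\kappa^2/D'$. In Lemma 2, take $M_i=f_i/2+\phi_i$. Here the $\phi_i$ are independent $\mathcal N(0,s^2I)$ vectors in the span of $f_{q+1},\dots,f_D$. By (F1), the matrix $\Phi=[\phi_1,\dots,\phi_q]$ has norm at most $1/2$ with probability at least $0.99$.

After calibration, draw a uniform index $\iota\le q$. Given the calibration record, draw an independent sample $\phi'$ from the posterior law of $\phi_\iota$. Consider the two test vectors
$$\xi=f_\iota/2+\phi_\iota,\qquad\xi'=f_\iota/2+\phi'.$$
They have the same joint law with the record and the detector's randomness. The detector's answer therefore has the same law in both cases.

The first vector is a column of $M$. For the second, write $\xi'-M\beta=M\gamma+\phi'-\phi_\iota$, where $\gamma$ is the $\iota$th unit vector minus $\beta$. Its component along $f_1,\dots,f_q$ has norm $\|\gamma\|/2$, and its remaining component is $\Phi\gamma+\phi'-\phi_\iota$. If $\|\Phi\|\le1/2$, it follows that
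$$\mathrm{dist}(\xi',\mathrm{Span}(M))\ge\|\phi'-\phi_\iota\|/\sqrt2.$$

Suppose $10\omega^2n_{\rm cal}/q\le D'/(2s^2)$. The posterior precision of $\phi_\iota$ is $s^{-2}I+H$, and Markov's inequality gives $\mathrm{tr}\,H\le D'/(2s^2)$ with probability at least $0.9$. In that case $\phi'-\phi_\iota$ is a centered Gaussian whose covariance has at least $D'/2$ eigenvalues of size at least $s^2$. So $\|\phi'-\phi_\iota\|^2\ge s^2D'/4=2\kappa^2$ with conditional probability at least $0.99$. Also $\|\phi'\|\le1/2$ with probability at least $0.99$.

Thus $\xi$ gives a valid instance without a change, and $\xi'$ a valid instance with a change, each with probability at least $0.8$. Invalid test tasks can be replaced by arbitrary valid ones. Reliability then forces each of the two answers to have probability at least $0.8-\delta>1/2$, which is impossible. Hence $n_{\rm cal}>qD'/(20\omega^2s^2)$, that is, $\bar n_{\rm cal}\ge cd$. ∎

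The upper-bound argument turns any estimate of $BB^\top$ with error at most $\kappa/20$, valid with probability $1-\delta/2$, into a robust detector. Every method that first learns the representation to this accuracy therefore needs $\Omega\big(d^2r/(\nu\kappa^2)\big)$ actions.

## 6 Concluding Remarks

The test budget of CD-RepL has the optimal order, while its initial exploration can be reduced from quadratic to linear in $d$. For subtle changes we found the optimal budgets both for one sweep and for repeated sweeps. The gap between them measures a cost of meeting tasks in sequence.

Our lower bounds concern the actions needed for reliable detection; they are not lower bounds on the regret of arbitrary policies. We assumed Gaussian noise, the unit ball and $\ell\le2r$. The budget region for drastic changes of high-rank representations, where $\kappa^2\gg\Lambda/r$, remains open outside Corollary 1. So does the optimal dependence on $b$ of the second term in Theorem 1(ii).

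## Appendix

### A.1 Proof of Lemma 1

The cost follows from (3). The reading is $X+\sigma E$, where $\sigma=\rho\sqrt\nu/(40\sqrt{bj})$ and $E$ is a $j\times\ell$ standard Gaussian matrix. By (F1), $\|E\|\le4\sqrt{bj}$ except with probability $2e^{-bj}\le\delta/(8b)$. On this event, $\sigma\|E\|\le\rho\sqrt\nu/10$. Since $X$ has rank $r$,
$$\|\hat X-X\|\le\rho\sqrt\nu/5,\qquad\sigma_r(\hat X)\ge0.4\sqrt\nu.$$
Orthogonal projectors of equal rank satisfy $\|R-P^\perp\|=\|RP\|$. Further, $RP=R(X-\hat X)X^+$ has norm at most $0.4\rho$. Finally, $T-R=(\hat X-X)\hat X^+$ has norm at most $0.5\rho$. ∎

### A.2 Proof of Lemma 2

Since $\omega\le1$, all norms lie in $[1,\sqrt2]$. The calibration tasks span the orthogonal sum of $\mathrm{Span}(e_1,\dots,e_{r-q})$ and $\mathrm{Span}(M)$, which gives the distance formula.

Combine the last $r$ tasks of a sweep with coefficients $(a,a')\in\mathbb R^{r-q}\times\mathbb R^q$, and pad $a'$ with zeros. The result has squared norm at least
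$$\|a+a'\|^2+\frac{\omega^2}{100}\|a'\|^2\ge\frac{\omega^2}{300}\big(\|a\|^2+\|a'\|^2\big).$$
Hence $\sigma_r(W)^2\ge2\nu\ge\ell\nu/r$. ∎

### A.3 Proof of Lemma 3

Write $u=\mu+\Sigma^{1/2}\zeta$. The covariance of $\zeta$ is $I$ under $\mathbb Q_0$ and $I+K$ under $\mathbb Q_1$, where $K=\epsilon^2\Sigma^{-1}$. Put $K'=K(I+K)^{-1}$, so that $(I+K)^{-1}=I-K'$. With $\tilde x_t=\Sigma^{1/2}x_t$, define
$$H=\sum_t\tilde x_t\tilde x_t^\top,\qquad g=\sum_t\tilde x_t(y_t-x_t^\top\mu),\qquad Q=H(I+H)^{-1}.$$
The factors describing the adaptive choices cancel in the likelihood ratio. Gaussian integration gives
$$2\log\frac{d\mathbb Q_0}{d\mathbb Q_1}=\log\det(I+KQ)-g^\top\big[(I+H-K')^{-1}-(I+H)^{-1}\big]g.$$

The first term is at most $\mathrm{tr}(KQ)$. By convexity of matrix inversion, the quadratic form is at least $\hat\zeta^\top K'\hat\zeta$, where $\hat\zeta=(I+H)^{-1}g$.

Under $\mathbb Q_0$, the posterior of $\zeta$ has mean $\hat\zeta$ and covariance $I-Q$. The law of total variance gives $\mathbb E\hat\zeta\hat\zeta^\top=\mathbb EQ$. Since $0\preceq K-K'\preceq K^2$ and $0\preceq Q\preceq H$,
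$$2\,\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\mathbb E\,\mathrm{tr}\big((K-K')Q\big)\le\mathbb E\,\mathrm{tr}(K^2H)=\epsilon^4\,\mathbb E\sum_tx_t^\top\Sigma^{-1}x_t\le\epsilon^4n\|\Sigma^{-1}\|.\qquad∎$$

### A.4 Proof of Lemma 4

Let the columns of $V$ be the top $k=\lfloor p/2\rfloor$ eigenvectors of $H$, and put $H_\perp=(I-VV^\top)H$. Then $\|H_\perp\|\le n/k$. The matrix $G_1=V^\top G$ has full row rank almost surely. Choosing $\beta=-G_1^+V^\top x$ makes $x+G\beta$ orthogonal to $V$, so
$$\Psi\le2n/k+\big(2\|H_\perp^{1/2}G\|^2+p\big)\|G_1^+\|^2.$$
The matrices $G_1$ and $H_\perp^{1/2}G$ are independent.

We use two bounds from [14, Section 10.1]. First, $\mathbb E\|YG\|\le\|Y\|_F+\sqrt{p-1}\,\|Y\|$ for fixed $Y$. With Gaussian concentration, this gives $\mathbb E\|H_\perp^{1/2}G\|^4\le Cn^2$.

Second, a $k\times(k+s)$ standard Gaussian matrix $G_1$ with $s\ge4$ satisfies
$$\Pr\Big[\|G_1^+\|\ge\frac{e\sqrt{k+s}}{s+1}\,t\Big]\le t^{-s},\qquad t\ge1.$$
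Taking $s=p-1-k$ gives $\mathbb E\|G_1^+\|^4\le C/p^2$. The two estimates yield $\mathbb E\Psi^2\le C(1+n/p)^2$. ∎
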